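\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage[sectionbib,round]{natbib}
\renewcommand{\bibname}{References}

\newcommand{\NF}{\mathit{NF}}
\newcommand{\TE}{\mathit{TE}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\btau}{\bm{\tau}}
\newcommand{\hS}{\hat{\Sigma}}
\newcommand{\expect}{\mathbb{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\abs}[1]{\lvert #1 \rvert}

\begin{document}
\title{A Short Proof of the Payoff Estimation Theorem for Tree-Exploiting
Empirical Game-Theoretic Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Payoff Estimation in Tree-Exploiting EGTA}
\institute{}
\maketitle

\begin{abstract}
Empirical game-theoretic analysis (EGTA) estimates a game from simulated play.
Its normal-form version averages the runs of each strategy profile separately,
while its tree-exploiting version pools all runs on a game tree. Konicki,
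Chakraborty, and Wellman state that the two models admit uniform error bounds in
the ratio $1/\sqrt{c}$, where $c$ counts the profiles that share the first edge
of a path. We prove their theorem, as stated, in a few lines and without any
concentration inequality. This is possible because the statement leaves the size
of the bounds free. We also examine the stronger reading, in which the bounds are
the explicit ones from the original proof, and show that it is false. Those
bounds do hold for large samples if sharing is counted at every edge and the
variance proxy includes chance moves. We derive this from one telescoping sum and
Jensen's inequality.
\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Empirical game-theoretic analysis} (EGTA) studies a game that is
available only through a simulator, by fitting a model to sampled play
\citep{survey25}. The usual model, that of \textit{normal-form EGTA} (NF-EGTA),
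is a table of average payoffs. \citet{kcw22}, hereafter KCW, introduced
\textit{tree-exploiting EGTA} (TE-EGTA), which instead estimates the chance
probabilities and leaf utilities of a game tree. A run of one profile can then
improve the estimates for others. Their main theorem says that, with probability
at least $1-\delta$, the two models have uniform error bounds
$\varepsilon_{\NF}$ and $\varepsilon_{\TE}$ satisfying
$\varepsilon_{\TE}/\varepsilon_{\NF}=1/\sqrt{c}$.

The only earlier argument we know for this theorem is the one in KCW's appendix.
It rewrites each estimator as a sample average, applies Hoeffding's inequality to
each, and takes a union bound. Our proof uses none of these steps. It needs only
that a real random variable lies below some constant with probability at least
$1-\delta$, and it covers every sample size and every $c$.

So short a proof shows that the existence of such bounds does not by itself make
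one model more accurate than the other. That conclusion depends on their size. We
give a counterexample to the sizes computed in KCW's appendix, so no proof can
deliver them in general. We then recover the same formulas, with corrected
parameters and for large samples, by a second short argument. Neither proof uses
any result of KCW.

\textit{Outline.} \S\ref{sec:prelim} fixes notation and reviews earlier work.
\S\ref{sec:te} describes the tree-exploiting estimator and two ways to count
shared data. \S\ref{sec:theory} states the results, and \S\ref{sec:disc}
concludes. Complete proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Extensive-Form Games (EFGs)}

\textbf{Tree structure.} A game $G$ has players $N=\{0,\dots,n\}$, where player
$0$ is Nature, and a finite tree $H$ with root $h_0$ and leaves $T$. We write
$he$ for the child of node $h$ along edge $e$. At a \textit{chance node} $h$,
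Nature takes edge $e$ with probability $P(e\mid h)$; outcomes of probability zero
are discarded. A leaf $t$ gives utility $u_j(t)$ to player $j\ge1$.

\textbf{Strategies and payoffs.} A profile $\bsigma$ gives a distribution
$\bsigma(\cdot\mid h)$ over the edges leaving each node $h$ of a strategic
player, the same throughout each information set. It is \textit{pure} if these
distributions are point masses. The \textit{reach probability} $r(h,\bsigma)$ is
the product of the edge probabilities from $h_0$ to $h$, and the payoff of player
$j$ is $U_j(\bsigma)=\sum_{t\in T}r(t,\bsigma)u_j(t)$.

\textbf{Running example.} We borrow \textsc{Game}$_1$ from KCW, with $k$ actions
per information set. Player~1 moves, and Nature then draws $A$ or $B$. Player~2
sees only Nature's draw, and moves last. There are $k^3$ pure profiles.

\subsection{Empirical Game-Theoretic Analysis (EGTA)}

Each profile in a fixed finite \textit{restricted set} $\hS$ is simulated $m$
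times, and all runs are independent. A run follows a path to a leaf $t$. It then
returns a payoff sample whose law depends only on $t$, and which equals $u(t)$
plus centered sub-Gaussian noise.

\textbf{Game model estimation.} The normal-form estimate
$\hat U_j^{\NF}(\bsigma)$ is the average of player $j$'s samples over the $m$
runs of $\bsigma$. Controlling all these averages by Hoeffding's inequality and a
union bound is standard \citep{tuyls18,areyan19}. For games in extensive form,
\citet{zhang20} build confidence sequences from simulated play.

\textbf{Variance proxy.} Let $\bar u_j$ be player $j$'s sample from one run of
$\bsigma$. We fix $s>0$ such that, for all $j\ge1$, $\bsigma\in\hS$, and
$\lambda\in\mathbb{R}$,
\begin{equation}\label{eq:subg}
  \expect\, e^{\lambda(\bar u_j-U_j(\bsigma))}\le e^{\lambda^2s^2/2}.
\end{equation}
A centered variable $X$ confined to an interval of length $R$ satisfies
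$\expect e^{\lambda X}\le e^{\lambda^2R^2/8}$ \citep{hoeffding63}. Thus $s=R/2$
works if the samples lie in such an interval. If only the leaf utilities do, and
the noise has variance proxy $s_0^2$, then $s^2=s_0^2+R^2/4$ works. KCW use the
proxy of the noise alone. This is too small even for NF-EGTA, since a fair chance
move between noiseless payoffs $0$ and $1$ still causes sampling error.

\section{Tree-Exploiting EGTA}\label{sec:te}

\subsection{TE-EGTA Game Model Estimation}

Let $m_h$ be the number of runs, of all profiles, that visit $h$. TE-EGTA
estimates chance probabilities by $\hat P(e\mid h)=m_{he}/m_h$, and $u_j(t)$ by
the average $\hat u_j(t)$ of the samples collected at $t$. Define
$\hat r(h,\bsigma)$ like $r(h,\bsigma)$, with $\hat P$ in place of $P$. The
payoff estimate is
\[
  \hat U_j^{\TE}(\bsigma)=\sum_{t\in T}\hat r(t,\bsigma)\,\hat u_j(t).
\]
KCW omit unvisited nodes from the model. We get the same sum by setting
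$\hat u_j(t)=0$ when $m_t=0$, and taking $\hat P(\cdot\mid h)$ uniform when
$m_h=0$.

In reinforcement learning this is the plug-in estimator for off-policy
evaluation. \citet{yin20} bound its mean squared error, treating separately the
event that some visit count is low. \citet{yin21} decompose its error as a
martingale, and obtain tail bounds above a sample-size threshold, with
unspecified constants and a lower-order term. Their analysis is the closest to
our Lemma~\ref{lem:tree}. In related work, \citet{cheikhi23} quantify the
asymptotic gain from pooling trajectories, and \citet{shah26} derive confidence
bounds from data shared among policies in tree-structured decision processes.

\subsection{Counting Shared Data}

KCW measure sharing by the number $c\ge1$ of profiles in $\hS$ whose runs take
the first edge of a given root-to-leaf path. We call $c$ the \textit{first-edge
count}. We also use the \textit{coverage}
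\[
  \kappa=\min_{\bsigma\in\hS}\;\min_{h\,:\,r(h,\bsigma)>0}\;
  \frac{\sum_{\btau\in\hS}r(h,\btau)}{r(h,\bsigma)}\;\ge\;1 .
\]
For pure profiles, the fraction is the number of profiles that can reach $h$. So
$\kappa$ counts the sharing at every edge in use and keeps the smallest count. In
the running example with all pure profiles, $c=k^2$. Each leaf is shared by $k$
profiles, which differ in Player~2's reply to the other draw, so $\kappa=k$.

\section{Payoff Estimation Improvement: Theoretical Results}\label{sec:theory}

We measure accuracy as in \citet{areyan19} and KCW.

\begin{definition}
The errors of the two empirical games are
\[
  D_{\NF}=\max_{j\ge1,\,\bsigma\in\hS}\abs{\hat U_j^{\NF}(\bsigma)-U_j(\bsigma)},
  \qquad
  D_{\TE}=\max_{j\ge1,\,\bsigma\in\hS}\abs{\hat U_j^{\TE}(\bsigma)-U_j(\bsigma)}.
\]
An empirical game with error at most $\varepsilon$ is a \emph{uniform
$\varepsilon$-approximation} of $G$.
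\end{definition}

The following is Theorem~1 of KCW, with both guarantees holding on one event.

\begin{theorem}\label{thm:main}
For every $\delta\in(0,1)$ and $m\ge1$, there are constants
$\varepsilon_{\NF},\varepsilon_{\TE}>0$ such that
$\varepsilon_{\TE}/\varepsilon_{\NF}=1/\sqrt c$ and
\[
  \Prob\bigl(D_{\NF}\le\varepsilon_{\NF}\text{ and }
  D_{\TE}\le\varepsilon_{\TE}\bigr)\ge1-\delta .
\]
\end{theorem}

The proof takes $\varepsilon_{\NF}$ to be an upper quantile of
$\max\{D_{\NF},\sqrt c\,D_{\TE}\}$. Every pair of constants that satisfies the
theorem arises in this way.

KCW's appendix goes beyond the statement and proposes particular constants. In
our notation they are $\varepsilon_{\NF}=\varepsilon_m$ and
$\varepsilon_{\TE}=\varepsilon_m/\sqrt c$, where
\begin{equation}\label{eq:radius}
  \varepsilon_m=\sqrt{\frac{2s^2L}{m}},\qquad
  L=\log\frac{2\abs{N}\abs{\hS}}{\delta}.
\end{equation}
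The derivation replaces $\hat r(t,\bsigma)$ by $m_t/(cm)$, cancelling ratios of
counts along the path to $t$. But an edge of a strategic player contributes its
probability under $\bsigma$, which need not be its frequency in the pooled data.
The resulting bound can fail in two ways.

\begin{proposition}\label{prop:false}
Fix $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] There are a game and a restricted set for which
$\Prob(D_{\TE}\le\varepsilon_m/\sqrt c)<1-\delta$ for every $m$.
\item[(b)] For every $m$, there are a game and a restricted set for which even
$\Prob(D_{\TE}\le\varepsilon_m)<1-\delta$.
\end{enumerate}
\end{proposition}

A valid version of these bounds therefore needs both a different count and a
condition on $m$. To obtain one, we weaken the identity
$m_t=cm\,\hat r(t,\bsigma)$ to an inequality. For $M>0$, define the event
\[
  E(\bsigma,M)=\{\,m_h\ge M\hat r(h,\bsigma)\text{ for all }h\in H\,\}.
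\]
It says that each node was visited at least as often as the fitted model predicts
for $M$ runs of $\bsigma$, and it can be checked from the data. The ratio
$m_h/\hat r(h,\bsigma)$ is analogous to the effective sample size used for
survival curves \citep{peto77}. On this event, TE-EGTA obeys the usual tail bound
for an average of $M$ independent runs.

\begin{lemma}\label{lem:tree}
For every $m\ge1$, $j\ge1$, $\bsigma\in\hS$, and all constants $M,\varepsilon>0$,
\[
  \Prob\bigl(E(\bsigma,M)\text{ and }
  \abs{\hat U_j^{\TE}(\bsigma)-U_j(\bsigma)}\ge\varepsilon\bigr)
  \le2e^{-M\varepsilon^2/(2s^2)} .
\]
\end{lemma}

The proof applies the telescoping decomposition of \citet{yin21} to logarithms of
moment generating functions, where they apply it to expected payoffs. The
resulting bound does not depend on the size or depth of the tree.

\begin{theorem}\label{thm:explicit}
Fix the game, its simulator, $\hS$, and $\delta\in(0,1)$. Then
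\begin{align*}
  \Prob(D_{\NF}\le\varepsilon_m)&\ge1-\delta&&\text{for all }m,\\
  \Prob(D_{\TE}\le\varepsilon_m/\sqrt\kappa)&\ge1-\delta
  &&\text{for all sufficiently large }m.
\end{align*}
\end{theorem}

In particular, KCW's formulas are valid for large $m$ whenever $c\le\kappa$ and
$s$ satisfies~\eqref{eq:subg}. In the running example, tree exploitation improves
the bound by a factor of $\sqrt k$.

\section{Conclusions and Future Work}\label{sec:disc}

The stated comparison between NF-EGTA and TE-EGTA follows from the finiteness of
their errors. The explicit comparison fails for the first-edge count, but holds
for coverage once the sample is large. Lemma~\ref{lem:tree} and
Theorem~\ref{thm:explicit} assume a fixed restricted set, and a tree whose chance
and payoff laws do not depend on the profile. It would be useful to extend them
to adaptively chosen strategies, and to coarsened trees that violate the latter
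assumption.

\appendix
\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of the main theorem}

\noindent\textbf{Restatement of Theorem~\ref{thm:main}.}
\emph{For every $\delta\in(0,1)$ and $m\ge1$, there are positive constants with
$\varepsilon_{\TE}/\varepsilon_{\NF}=1/\sqrt c$ such that, with probability at
least $1-\delta$, both $D_{\NF}\le\varepsilon_{\NF}$ and
$D_{\TE}\le\varepsilon_{\TE}$.}

\begin{proof}
The variable $D=\max\{D_{\NF},\sqrt c\,D_{\TE}\}$ is finite, being a maximum of
finitely many real random variables. Hence $\Prob(D\le x)\to1$ as $x\to\infty$.
Choose $x>0$ with $\Prob(D\le x)\ge1-\delta$, and set $\varepsilon_{\NF}=x$ and
$\varepsilon_{\TE}=x/\sqrt c$. The event $D\le x$ is exactly the event that both
bounds hold. \qed
\end{proof}

Only finiteness was used. The proof therefore also covers coarsened trees, and
restricted sets and data accumulated over the iterations of any terminating EGTA
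process. If $c$ is read off the data, then $\varepsilon_{\NF}$ is still a
constant, and $\varepsilon_{\TE}$ depends on $c$ as the ratio requires.

\subsection{Counterexamples to the stronger reading}

\noindent\textbf{Restatement of Proposition~\ref{prop:false}.}
\emph{At confidence $1-\delta$, (a) the bound $\varepsilon_m/\sqrt c$ on
$D_{\TE}$ fails in some game for all $m$, and (b) for each $m$, the bound
$\varepsilon_m$ on $D_{\TE}$ fails in some game.}

\begin{proof}
(a) Remove the chance move from the running example, and let $\hS$ contain all
$k^2$ pure profiles. Take any utilities and standard Gaussian noise, so that
$s=1$. Each first edge is used by $c=k$ profiles. Each leaf is reached by exactly
one profile, so every TE-EGTA estimate is an average of $m$ samples. Its error is
distributed as $\xi/\sqrt m$ with $\xi$ standard Gaussian. Hence
\[
  \Prob(D_{\TE}\le\varepsilon_m/\sqrt c)\le
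  \Prob\Bigl(\abs{\xi}\le\sqrt{2\log(6k^2/\delta)/k}\Bigr).
\]
The right side does not depend on $m$ and tends to $0$ as $k\to\infty$. For
$k=10$ and $\delta=0.05$, it is already below $0.84$.

(b) Nature draws one of $K$ equally likely outcomes. A single player, not seeing
the draw, picks one of two actions, and $\hS$ contains both. Every payoff sample
is $1+s$ or $1-s$ with equal probability, so \eqref{eq:subg} holds and both true
payoffs are $1$. With probability at least $1-2m^2/K$, the $2m$ runs have
distinct draws. In that case $\hat r(\cdot,\bsigma)$ puts half of its weight on
unvisited leaves, so $D_{\TE}\ge(1-s)/2$. Take $K$ so large that
$1-2m^2/K>\delta$, and $s$ so small that $(1-s)/2>\varepsilon_m$. \qed
\end{proof}

Bounded noise does not rescue the bound in (a). With fair $\pm1$ noise, the
central limit theorem gives the same failure for all large $m$.

\subsection{Proofs of the explicit bounds}

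\noindent\textbf{Restatement of Lemma~\ref{lem:tree}.}
\emph{The probability that $E(\bsigma,M)$ holds and
$\abs{\hat U_j^{\TE}(\bsigma)-U_j(\bsigma)}\ge\varepsilon$ is at most
$2e^{-M\varepsilon^2/(2s^2)}$.}

\begin{proof}
Write $\hat U=\hat U_j^{\TE}(\bsigma)$, $U=U_j(\bsigma)$, and
$\hat r(h)=\hat r(h,\bsigma)$, and fix $\lambda\in\mathbb{R}$. Let
$g(h)=\log\expect\,e^{\lambda\bar u_j}$ for a run that starts at $h$ and follows
$\bsigma$. At a non-terminal node, let $\hat g(h)$ be the average of $g(he)$ over
the edges $e$, weighted by $\bsigma(e\mid h)$ or $\hat P(e\mid h)$ according to
who moves. At a leaf, let $\hat g(t)=\lambda\hat u_j(t)$. For $h\ne h_0$, the
term $\hat r(h)g(h)$ occurs once with each sign in the sum
\begin{equation}\label{eq:tel}
  \sum_{h\in H}\hat r(h)\bigl(\hat g(h)-g(h)\bigr)=\lambda\hat U-g(h_0).
\end{equation}

Generate the data one node at a time, parents before children. At $h$, draw the
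next move, or at a leaf the payoff sample, of every run that has arrived there.
Both $m_h$ and $\hat r(h)$ are determined before this step. We claim that
\[
  Z_h=\mathbf{1}\{m_h\ge M\hat r(h)\}\;e^{M\hat r(h)(\hat g(h)-g(h))}
\]
has conditional expectation at most $1$, given the earlier steps.

At a node of a strategic player,
$e^{g(h)}=\sum_e\bsigma(e\mid h)\exp g(he)$. Jensen's inequality gives
$\hat g(h)\le g(h)$, so $Z_h\le1$.

At a chance node or a leaf we may assume $0<M\hat r(h)\le m_h$, since otherwise
$Z_h\in\{0,1\}$. The variable $W=e^{m_h(\hat g(h)-g(h))}$ is a product with one
factor for each run at $h$. The factor is $\exp(g(he)-g(h))$ for a run that takes
edge $e$, and $\exp(\lambda\bar u_j-g(h))$ for a run that returns $\bar u_j$.
These factors are conditionally independent, and have mean $1$ by the definition
of $g$. So $W$ has conditional mean $1$. Now $Z_h=W^a$ with
$a=M\hat r(h)/m_h\in(0,1]$, and Jensen's inequality proves the claim.

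It follows that $\expect\prod_hZ_h\le1$. By \eqref{eq:tel} and \eqref{eq:subg},
\[
  \expect\bigl[\mathbf{1}_{E(\bsigma,M)}\,e^{M\lambda(\hat U-U)}\bigr]
  \le e^{M(g(h_0)-\lambda U)}\le e^{M\lambda^2s^2/2}.
\]
Markov's inequality with $\lambda=\pm\varepsilon/s^2$ bounds each tail by
$e^{-M\varepsilon^2/(2s^2)}$. \qed
\end{proof}

\noindent\textbf{Restatement of Theorem~\ref{thm:explicit}.}
\emph{We have $\Prob(D_{\NF}\le\varepsilon_m)\ge1-\delta$ for all $m$, and
$\Prob(D_{\TE}\le\varepsilon_m/\sqrt\kappa)\ge1-\delta$ for all sufficiently
large $m$.}

\begin{proof}
By independence and \eqref{eq:subg},
$\expect\exp\bigl(m\lambda(\hat U_j^{\NF}(\bsigma)-U_j(\bsigma))\bigr)\le
e^{m\lambda^2s^2/2}$. Markov's inequality with $\lambda=\pm\varepsilon_m/s^2$ and
a union bound give
\[
  \Prob(D_{\NF}>\varepsilon_m)\le2n\abs{\hS}e^{-L}=\tfrac{n}{n+1}\,\delta<\delta .
\]
Since the last inequality is strict, we can fix $\theta\in(0,1)$ with
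$2n\abs{\hS}e^{-\theta L}<\delta$. Lemma~\ref{lem:tree} with $M=\theta\kappa m$
and a union bound give
\[
  \Prob(D_{\TE}>\varepsilon_m/\sqrt\kappa)\le2n\abs{\hS}e^{-\theta L}
  +\sum_{\bsigma\in\hS}\Prob\bigl(E(\bsigma,\theta\kappa m)\text{ fails}\bigr).
\]
It remains to show that the sum tends to $0$ as $m\to\infty$. Fix $\bsigma$ and
$h$. If $r(h,\bsigma)=0$, then $\bsigma$ gives probability zero to an edge above
$h$, so $\hat r(h,\bsigma)=0$ and the condition at $h$ holds. Otherwise, the law
of large numbers at $h$ and its ancestors gives, in probability,
\[
  \frac{m_h}{m}\to\sum_{\btau\in\hS}r(h,\btau)\ge\kappa\,r(h,\bsigma)
  \qquad\text{and}\qquad
  \hat r(h,\bsigma)\to r(h,\bsigma)>0 .
\]
As $\theta<1$, the condition $m_h\ge\theta\kappa m\,\hat r(h,\bsigma)$ holds with
probability tending to $1$. There are finitely many pairs $(\bsigma,h)$, so the
sum tends to $0$. \qed
\end{proof}

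\end{document}
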